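# Adaptive Regret Minimization with Misaligned Memory Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A series of temporary employees, each of whom stays for $k+1$ rounds, can be modeled as a *$k$-adaptive adversary*. An audit policy that restarts every $K+1$ rounds is a *$K$-adaptive expert*. Blocki, Christin, Datta and Sinha asked whether approximate $k$-adaptive regret against all such experts can be minimized in time $\mathrm{poly}(n)$ in a repeated game when $K=\log n$. We show that the answer depends on $\Lambda=\mathrm{lcm}(k+1,K+1)$.

Fix a repeated game in which both players can influence the public outcome and the defender cannot guarantee his largest payoff. We prove that reaching a small constant regret takes $2^{\Theta(\Lambda)}$ rounds. The lower bound assumes that $k$ and $K/\log k$ exceed a constant, and that $k/\log K$ does too if outcomes are random. It holds with perfect information and uses no complexity assumption. Thus $k=K$ takes $\mathrm{poly}(n)$ rounds, while $k=K-1$ takes $n^{\Theta(\log n)}$. If outcomes are deterministic, then for arbitrary $k$ an efficient algorithm exists exactly when $\Lambda=O(\log n)$.

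For $k=K\pm1$, perfect information and worst-case payoffs, we also find the constant in the exponent. Regret $\gamma$ takes $\exp((1-\gamma+o(1))C\Lambda)$ rounds, where $C$ is the Shannon capacity of the channel from the defender's action to the outcome.

## 1 Introduction

Regret minimization lets an organization act well without knowing the incentives of the people it faces. Consider a hospital (the defender) that audits the record accesses of temporary employees (the adversary). Each employee reacts to the audits she sees. After $k+1$ rounds she is replaced by someone who has seen none of them. Blocki, Christin, Datta and Sinha [1] call such an adversary *$k$-adaptive*. The hospital would like to do as well as the best *$K$-adaptive expert*, a policy that reacts to the outcomes of its current window of $K+1$ rounds.

The fourth open question of [1] asks whether this can be done efficiently in a repeated game, up to an additive error $\gamma$, when $K=\log n$. A positive answer looks likely for $k=O(\log n)$. The game has no state, an expert is a table with $\mathrm{poly}(n)$ entries, and an employee can see only $\mathrm{poly}(n)$ different histories.

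We show that the answer is negative. When the two windows end at different times, the player who is about to forget can leave a message with the other one. Together they can remember until both forget at once, which takes
$$\Lambda=\mathrm{lcm}(k+1,K+1)$$
rounds. We use this shared memory to build a combination lock of length $\Omega(\Lambda)$ that the defender cannot attack one piece at a time.

Our lower bound of $2^{\Omega(\Lambda)}$ rounds (Theorem 1) holds in every *nondegenerate* game: one in which both players influence the outcome and the defender cannot guarantee his largest payoff. It holds for every $\gamma$ below the regret guaranteed by maxmin play, under mild conditions on $k$ and $K$ (Definition 2). Exponential weights gives a matching upper bound of $2^{O(\Lambda)}$ (Theorem 3). In all other games $2^{O(k+K)}$ rounds suffice (Proposition 1). For nondegenerate games with deterministic outcomes, this answers the question for every $k$ (Corollary 1). Theorems 2 and 4 give the sharp constant. Table 1 lists some consequences.

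| Adversary | Further assumptions | Rounds needed |
|---|---|---|
| $k=K$ | none | $n^{\Theta(1)}$ |
| $k$ a large constant, $\gcd(k+1,K+1)=1$ | deterministic outcomes | $n^{\Theta(k)}$ |
| $k=K\pm1$ | none | $n^{\Theta(\log n)}$ |
| $k=K\pm1$ | perfect information, adversary sets the payoff | $e^{(1-\gamma+o(1))CK^2}$ |

**Table 1.** Rounds needed for a small constant regret $\gamma$ in a fixed nondegenerate game, with $K=\lceil\log_2n\rceil$.

## 2 Related Work

The model and the question come from [1]. The efficient algorithms proposed there concern $k=0$. The bound stated there for general $k$ is polynomial in the number of experts, which is doubly exponential in $K$. Related benchmarks include policy regret [2] and regret against stateful policies [3].

The closest lower bound is due to Tian, Wang, Yu and Sra [4]. They hide a combination lock in a Markov game by masking its state with fresh randomness, and obtain a bound exponential in the episode length. Our lock borrows this masking idea. Liu, Wang and Jin [5] extend the bound to observed adversary actions. Recent work gives sharper bounds for Markov decision processes with adversarial transitions [6, 7]. In these constructions the environment or the opponent carries information through the whole episode. Used inside one adversary window, they give an exponent linear in $k$, which is harmless when $k=O(\log n)$. In our setting neither the game, the adversary nor the expert remembers for the length of the lock, and the exponent can be of order $kK$.

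Storing information in the play itself is a familiar idea in games with bounded recall; see, for example, [8]. Blocki et al. point out that an adversary with a sliding window can remember indefinitely in this way. This is their reason for using windows that reset. Liu, Ozdaglar, Yu and Zhang [9] meet the same obstacle and assume exponentially decaying memory. Our results measure how much of the obstacle survives when both windows reset.

Theorem 3 is a routine combination of Exp4 [10] with the implicit weights of [1]. Comparable bounds follow from algorithms for extensive-form games [11]. Eldowa, Cesa-Bianchi, Metelli and Restelli [12] bound the regret of Exp4 by a chi-squared capacity. Theorem 4 truncates their estimator and applies the argument behind the strong converse for channel coding [13] to reach the Shannon capacity.

## 3 Preliminaries

A *repeated game* $G$ has finite action sets $\mathcal X_D,\mathcal X_A$ and a finite outcome set $\mathcal O$, each of size at least two. In each round $t=0,1,\dots$ the players simultaneously choose $d$ and $a$. The defender receives $P(d,a)\in[0,1]$, and a public outcome is drawn from $W(\cdot\mid d,a)$. With *imperfect information* the defender sees the outcome and his payoff. With *perfect information* he also sees $a$. The game is *noiseless* if the outcome is a function of $(d,a)$. Constants in asymptotic notation may depend on $G$, and on $\gamma$ when it is held fixed.

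Let $C$ be the largest Shannon capacity, in nats, of the channels $d\mapsto W(\cdot\mid d,a)$ over $a\in\mathcal X_A$. Let
$$P^*=\max_{d,a}P(d,a),\qquad v=\min_\alpha\max_dP(d,\alpha),\qquad\Delta=P^*-v,$$
where $\alpha$ ranges over mixed adversary actions. By the minimax theorem the defender can guarantee $v$, so regret $\Delta$ requires no learning.

**Definition 1.** The game is *nondegenerate* if $C>0$, $\Delta>0$, and $W(\cdot\mid d^\circ,a)$ depends on $a$ for some action $d^\circ$. It has a *payoff switch* if $\mathcal X_A=\mathcal X\times\{0,1\}$, the outcome distribution ignores the second coordinate, and the payoff equals that coordinate.

Any outcome rule can be given a payoff switch, and then $\Delta=1$.

We use two standard facts about a discrete memoryless channel of capacity $C'$.

**Fact 1** ([14, Section 5.6]). For $0<R<C'$ there is $E>0$ such that, for all large $x$, some code of length $x$ has $\lceil e^{Rx}\rceil$ codewords and maximal error probability at most $e^{-Ex}$. For a deterministic channel the error can be zero.

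**Fact 2** ([14, Theorem 4.5.1]). There is an output distribution $\nu$ such that the output law of every input has Kullback–Leibler divergence at most $C'$ from $\nu$.

## 4 Definition of Regret

### 4.1 Adversaries and Experts

Write $L=k+1$, $M=K+1$ and $\Lambda=\mathrm{lcm}(L,M)$. We call the intervals $[jL,(j+1)L)$ *stays*, the intervals $[jM,(j+1)M)$ *shifts*, and the intervals $[j\Lambda,(j+1)\Lambda)$ *epochs*.

As in [1], a $k$-adaptive adversary chooses her action as a function of $t$ and the earlier outcomes of the current stay. An expert is a map $f:\mathcal O^{\le K}\to\mathcal X_D$, applied to the earlier outcomes of the current shift. It has no other access to time, in agreement with the finite count of experts in [1]. The number $N$ of experts satisfies $\ln N\le|\mathcal O|^M\ln|\mathcal X_D|$.

### 4.2 $k$-Adaptive Regret

Let $\bar P(D,A,T)$ be the expected average payoff of $D$ against $A$ over $T$ rounds. The regret of a defender $D$ against a $k$-adaptive adversary $A$ is
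$$\max_f\bar P(f,A,T)-\bar P(D,A,T).$$
For a general adversary, the definition in [1] evaluates both terms against a hypothetical $k$-adaptive adversary. This is $A$ itself when $A$ is $k$-adaptive. We therefore work with $k$-adaptive adversaries throughout. We make no claim about the payoff realized against an adversary with longer memory.

Let $T_\gamma$ be the least $T'$ such that some defender has regret at most $\gamma$ against every $k$-adaptive adversary for all $T\ge T'$. The defender may randomize, remember everything, and know $G,k,K$ and $\gamma$.

When $K=\lceil\log_2n\rceil$, we call a $\gamma$-approximate algorithm *efficient* if, given $\epsilon>0$, its regret is at most $\gamma+\epsilon$ from round $\mathrm{poly}(n,1/\epsilon)$ onward and it uses $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations per round.

**Definition 2.** For $B\ge3$, the pair $(k,K)$ is *$B$-admissible* if $L\ge B$, $M\ge B\ln L$, and either $G$ is noiseless or $L\ge B\ln M$.

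## 5 Audit Example

In the speeding game of [1], a police chief faces a series of tourists. His payoffs are as follows.

| | Speed | Don't speed |
|---|---|---|
| High inspection | 0.19 | 0.7 |
| Low inspection | 0.2 | 1 |

There the outcome is the inspection level. Suppose that it also records whether the driver sped. The game is then noiseless and nondegenerate, with $\Delta=0.8$.

Let each tourist stay for $L$ days. If the chief compares himself with policies that restart every $L$ days, he can reach any constant regret in $2^{O(L)}$ days. If the policies restart every $L+1$ days, he needs $2^{\Omega(L^2)}$ days even to guarantee regret $0.79$.

In the hard instance, each of many consecutive tourists watches for her own secret pattern of inspections. If she sees it, she signals a share of a key through her driving. Otherwise she signals a random decoy. Later tourists obey the speed limit for a chief who knows the sum of the shares. A policy that is about to restart signals its partial sum to the current tourist, who repeats it after the restart. The right policy therefore collects the key. A chief who misses even one pattern learns nothing about the key, or about which patterns he got right.

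## 6 Hardness Results

All bounds in this section hold with perfect information and unlimited computation.

**Theorem 1.** Let $G$ be nondegenerate and $0<\gamma<\Delta$. There are constants $c>0$ and $B$ such that $T_\gamma\ge e^{c\Lambda}$ for every $B$-admissible pair $(k,K)$.

**Corollary 1.** Let $G$ be noiseless and nondegenerate, $0\le\gamma<\Delta$, $K=\lceil\log_2n\rceil$, and let $k=k(n)$ be arbitrary. With either perfect or imperfect information, an efficient $\gamma$-approximate algorithm exists if and only if $\mathrm{lcm}(k+1,K+1)=O(\log n)$.

**Theorem 2.** Let $G$ be nondegenerate with a payoff switch, and let $\delta>0$.

(a) For every $\gamma\in(0,1)$ there is $B$ such that $\ln T_\gamma\ge(1-\gamma-\delta)C\Lambda$ for all $B$-admissible pairs with $|k-K|=1$ or $\gcd(L,M)\ge B$.

(b) There are $\gamma>0$ and $B$ such that $\ln T_\gamma\ge(1-\delta)C\Lambda$ for all $B$-admissible pairs.

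The construction follows Section 5, with two complications. First, a stay and a shift may end at nearly the same time, which leaves room for only a short message. We match the lengths of the keys to these gaps. Second, a shift may contain so many stays that the defender could try every key. We therefore make him exchange the key for single-use coupons before he can learn whether it was correct.

**Messages.** Let $a^\circ$ attain the capacity $C$. A player sends a message by playing a codeword while the other *listens* by playing $a^\circ$ or $d^\circ$. The listener decodes the outcomes and always obtains some string of the prescribed length.

By Fact 1 there are $\lambda>0$ and $x_0\ge1/\lambda$, depending only on $G$, such that in $x\ge x_0$ rounds either player can send up to $2\lambda x$ bits with error at most $e^{-\lambda x}$. In a noiseless game all our codes have zero error.

**Parameters.** Fix $0<\epsilon\le1/100$. Choose an integer $b\ge x_0$ with $2\sum_{x\ge b}2^{-\lambda x}\le\epsilon/2$, and put $q=\lceil4b/\epsilon\rceil$. The constant $B$ is chosen last, large in terms of $G$ and $\epsilon$.

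Cut each stay into $q$ *visits* of $V=\lfloor L/q\rfloor$ rounds, followed by fewer than $q$ leftover rounds. An epoch has $J=q\Lambda/L$ visits. Put $u=\lfloor\epsilon\min(V,M)\rfloor$.

Uniformly over admissible pairs, $u/\ln L\to\infty$ as $B\to\infty$. If $G$ is not noiseless, then also $u/\ln\Lambda\to\infty$. For large $B$ we have
$$\epsilon J\ge4b,\qquad JV\ge(1-\epsilon)\Lambda,\qquad u\ge b.$$

**Resets.** A *reset* is a time $t$ divisible by $M$. Let $x(t)$ be its distance to the nearest multiple of $L$, and put $y(t)=\min(x(t),u)$. The rounds $[t-y(t),t+y(t))$ lie in a single stay. The reset is *tight* if $x(t)<b$. The rounds $[t-u,t+2u)$ around every reset are *reserved*, and all others are *free*.

An *exchange* consists of $3u$ consecutive free rounds of one visit, divided into three *slots* of $u$ rounds. It lies within one shift. A *body* consists of $V'=\lceil(1-15\epsilon)V\rceil$ free rounds of one visit, not necessarily consecutive.

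**Claim 1.** Every visit has room for a body followed by an exchange, and also for an exchange followed by a body. An epoch has at most $2b-2$ tight resets in its interior. For large $B$, the resets of an epoch that are not tight satisfy
$$\sum_t2^{-\lambda y(t)}\le\epsilon.\tag{1}$$

**Sessions.** Every epoch has the same layout of disjoint *sessions*. A session is a run of consecutive visits: $r\ge1$ *entry visits*, followed by some *reward visits*. An entry visit has a body followed by an exchange. A reward visit has an exchange followed by a body.

A run of visits is *clean* if no tight reset lies in the interior of the interval it spans. We always require the reward visits of a session to form a clean run.

Two reward visits of a session belong to the same *group* if their exchanges lie in the same shift. Number the groups $1,2,\dots$ in order. In a group of $g$ visits, the first $\lceil\epsilon g\rceil$ are *issuing*. The last issuing visit and all later visits of the group are *paying*. Thus more than $(1-\epsilon)g$ visits are paying.

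**Secrets.** Use Fact 1 to fix a code for the defender with length $V'$ and $Q=\lceil e^{(1-\epsilon)CV'}\rceil$ codewords. The *password* $w=(w_1,\dots,w_r)$ is drawn once, uniformly from $[Q]^r$. Note that
$$\ln Q^r\ge(1-17\epsilon)\,\frac rJ\,C\Lambda.\tag{2}$$

The following strings are drawn uniformly and independently for each session of each epoch.

- Entry visit $j$ has a *share* $z_j$ of $\beta$ bits, where $\beta$ will be $\lceil\lambda b\rceil$ or $1$. The first *key* is defined as $\kappa_1=z_1\oplus\dots\oplus z_r$.
- Each group $i\ge2$ has a key $\kappa_i$ of $\lceil\lambda y_i\rceil$ bits. Here $y_i$ is the least $y(t)$ over the resets between the exchanges of groups $i-1$ and $i$.
- Each paying visit has a *coupon* of $\lceil\log_2(1/\epsilon)\rceil$ bits.

Divide the coupons of each group among its issuing visits, at most $\lceil1/\epsilon\rceil$ to each. They form the *packet* of that visit. The packet of the first visit of group $i$ also contains $\kappa_{i+1}$, if there is a next group. Every share and every packet has an independent uniform *decoy* of the same length.

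**Adversary Strategy.** Fix $(d^*,a^*)$ attaining $P^*$ and a mixed action $\alpha$ attaining $v$.

1. *Clock.* After each reset $t$, in rounds $[t+u,t+2u)$, send the index of the current shift within the epoch.
2. *Echo.* If a reset $t$ lies between two exchanges of one session, listen in $[t-y(t),t)$ and send back the decoded message in $[t,t+y(t))$. The message has $\beta$ bits before the exchanges of group $1$, and $|\kappa_i|$ bits between groups $i-1$ and $i$.
3. *Entry visit $j$.* Listen during the body. In the second slot of the exchange, send $z_j$ if the decoded message was $w_j$. Otherwise send its decoy.
4. *Issuing visit of group $i$.* Listen in the first slot. In the second slot, send the packet if the decoded message was $\kappa_i$. Otherwise send its decoy.
5. *Paying visit.* Listen in the third slot. If the decoded message is the coupon of this visit, *accept* and play $a^*$ throughout the body. Otherwise play independent samples from $\alpha$ in the body.

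In all other rounds she plays $a^\circ$. If $G$ has a payoff switch, she sets it to $0$ except in the body of an accepting visit.

For large $B$, indices and packets have at most $2\lambda u$ bits, so they fit. Echoes at resets that are not tight also fit. Echoes at tight resets occur only in Theorem 2(b), whose proof specifies their codes.

All random choices, including the samples from $\alpha$, are made before play begins. Once they are fixed, each action depends only on the time and on outcomes of the current stay. The adversary is therefore $k$-adaptive.

**Analysis.** An expert that knows the password is usually accepted. A defender who does not know it is rarely accepted, unless the first key is short enough to guess.

**Claim 2.** Suppose all sessions are clean and $\beta=\lceil\lambda b\rceil$. For large $B$ and every $w$, there is an expert $f_w$ such that in each epoch, with probability at least $1-3\epsilon$, every paying visit accepts.

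**Claim 3.** Against any defender, a given paying visit within the first $T$ rounds accepts with probability at most $TQ^{-r}+2^{-\beta}+2\epsilon$.

The three claims are proved in Appendix A. Probabilities and expectations here include the adversary's random choices.

**Lemma 1.** Suppose all sessions are clean, $\beta=\lceil\lambda b\rceil$, and a fraction $\theta$ of all visits are reward visits. Consider an epoch that ends within the first $\epsilon Q^r$ rounds. In this epoch the expected average payoff of $f_w$ exceeds that of any defender by at least
$$\Delta-2(1-\theta)-41\epsilon.$$
If $G$ has a payoff switch, the gap is at least $\theta-24\epsilon$.

*Proof.* The bodies of paying visits make up a fraction
$$\phi\ge\theta(1-\epsilon)(1-15\epsilon)(1-\epsilon)\ge(1-17\epsilon)\theta$$
of the epoch. In each such round $f_w$ earns at least $P^*-3\epsilon$ in expectation, by Claim 2.

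Since $2^{-\beta}\le\epsilon$, Claim 3 shows that the defender is accepted with probability at most $4\epsilon$. When he is not accepted he faces a fresh sample from $\alpha$. So he earns at most $v+4\epsilon$.

In any other round the gap is at least $-1$, and it is $0$ with a payoff switch. The average gap is therefore at least $\Delta-2(1-\phi)-7\epsilon$ in general, and at least $\phi-7\epsilon$ with a switch. ∎

Suppose the gap exceeds $\gamma$ in every epoch that ends within $\epsilon Q^r$ rounds. By averaging, some fixing of the adversary's random choices gives regret above $\gamma$ at the end of the last such epoch. Hence
$$T_\gamma>\epsilon Q^r-\Lambda.\tag{3}$$

*Proof of Theorem 1.* Choose $\epsilon$ with $45\epsilon<\Delta-\gamma$. Discard the visits that have a tight reset in their interior, and split the remaining visits at the tight resets. By Claim 1 this discards at most $2b$ visits and leaves at most $2b$ clean runs.

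Put $r=\lfloor\epsilon J/(2b)\rfloor\ge\epsilon J/(4b)$, and make each run of more than $r$ visits a session. At most $2b+2br\le2\epsilon J$ visits are not reward visits. Lemma 1 gives a gap of at least $\Delta-45\epsilon>\gamma$. By (2),
$$\ln Q^r\ge\frac{(1-17\epsilon)\epsilon}{4b}\,C\Lambda.$$
For large $B$, (3) gives the theorem with $c=\epsilon C/(8b)$. ∎

*Proof of Corollary 1.* If $\Lambda=O(\log n)$, use Theorem 3 below. Otherwise pass to a subsequence on which $\Lambda/M\to\infty$. Then $L\ge\Lambda/M\to\infty$. Fix $\gamma'\in(\gamma,\Delta)$ and take $c$ and $B$ from Theorem 1 for $\gamma'$.

When $M\ge B\ln L$, the theorem gives $T_{\gamma'}\ge e^{c\Lambda}=n^{\omega(1)}$.

When $L>e^{M/B}$, use the construction of Theorem 1 with stay length $M^2$ in place of $L$. This pair is admissible for large $n$, and its epochs have length $M^2$. Let the adversary play a fixed action in each epoch that has a multiple of $L$ in its interior. She is then $k$-adaptive. The skipped epochs form a fraction at most $M^2/L=o(1)$ of the epochs played, and the proofs of Claims 2 and 3 apply unchanged to the others. The average gap falls by $o(1)$, so $T_{\gamma'}\ge e^{cM^2}=n^{\omega(1)}$. ∎

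Theorem 2 uses the same construction with one long session. Its proof is in Appendix A.

## 7 Regret Minimization Algorithms

The proofs for this section are in Appendix B.

### 7.1 Reduction to Epochs

At the start of an epoch the adversary and all experts forget together. Each epoch can therefore be treated as one round of a bandit problem.

**Theorem 3.** For every $G,k,K$ and $\gamma\in(0,1)$, we have $T_\gamma\le2^{O(\Lambda)}/\gamma^2$, even with imperfect information. The algorithm uses $2^{O(\Lambda)}$ arithmetic operations per epoch. The hidden constants depend only on $G$.

Each condition in the definition of nondegeneracy is needed for Theorem 1.

**Proposition 1.** If $G$ is not nondegenerate, then $T_\gamma\le2^{O(L+M)}/\gamma^3$ for all $\gamma\in(0,1)$, even with imperfect information.

### 7.2 Reaching the Capacity Bound

With perfect information the defender can compute how likely each expert was to produce the outcomes he saw. This lets him estimate the payoffs of experts whose actions differ from his own.

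**Theorem 4.** Let $G$ have perfect information and $C>0$. For all $\gamma\in(0,1)$ and $\delta>0$, and all sufficiently large $\Lambda$,
$$\ln T_\gamma\le(1-\gamma+\delta)C\Lambda+M\ln|\mathcal O|.$$

This algorithm stores a weight for every expert, so the theorem bounds rounds only. Its last term is negligible when $\Lambda/M\to\infty$. In particular, take a nondegenerate game with perfect information and a payoff switch, and let $k=K\pm1\to\infty$. Theorems 2(a) and 4 give
$$\ln T_\gamma=(1-\gamma+o(1))\,CK^2.$$

## 8 Open Questions

We have shown that, for nondegenerate games and admissible pairs, the least common multiple of the two window lengths determines the exponent of $k$-adaptive regret minimization. Three questions remain.

1. Does Theorem 1 hold for random outcomes when $k$ is much smaller than $\log K$? Decoding errors then accumulate within a shift, and our proof does not apply.
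2. What is the exact exponent for fixed $\gamma$ and general coprime $L$ and $M$? It may depend on where the tight resets fall.
3. What is the exact exponent with imperfect information?

## Appendix A. Hardness Construction: Proofs

*Proof of Claim 1.* Reserved blocks have length $3u$ and are separated by $M-3u\ge9u$ free rounds. Any $9u$ consecutive rounds therefore meet at most one block and contain $3u$ consecutive free rounds. Place the exchange in the first or last $9u$ rounds of the visit.

A visit has at most $3u(V/M+1)\le6\epsilon V$ reserved rounds. At least $V-9u-6\epsilon V\ge(1-15\epsilon)V$ free rounds remain for the body.

The resets of an epoch are $iM$ for $0\le i<\Lambda/M\le L$. They are distinct modulo $L$. Hence $x(t)=0$ only at the start of the epoch, and each positive value of $x(t)$ occurs at most twice. This gives the count of tight resets. It also bounds the sum in (1) by
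$$2\sum_{x\ge b}2^{-\lambda x}+L\,2^{-\lambda u},$$
which is at most $\epsilon$ for large $B$. ∎

*Proof of Claim 2.* The expert $f_w$ listens during the first $2u$ rounds of each shift and decodes the clock. It then knows its position in the epoch for the rest of the shift. It also knows whether the shift began with an echo and which code was used, so it can decode the echo from the outcomes it remembers. From then on it acts as follows.

- In entry visit $j$ it sends $w_j$ and adds the share it receives to a running XOR.
- In an issuing visit of group $i$ it sends $\kappa_i$ and reads the packet.
- In a paying visit it sends the coupon and plays $d^*$ in the body.
- Just before a reset with an echo, it sends the running XOR or the next group's key, whichever is needed next.

Each coupon is received and used within one shift. A body needs only the position in the epoch and $w$. Every action is thus a function of $w$ and the outcomes of the current shift, so $f_w$ is an expert. If no message in the epoch is decoded wrongly, every paying visit accepts.

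We bound the probability of a first decoding error. In a noiseless game it is zero. Otherwise the echoes contribute at most $2\sum_te^{-\lambda y(t)}\le2\epsilon$, by (1). There are at most $\Lambda$ other messages. Each occupies at least $u$ rounds and has error at most $e^{-\lambda'u}$, where $\lambda'>0$ depends only on $G$ and $\epsilon$. Since $u/\ln\Lambda\to\infty$, they contribute at most $\epsilon$ for large $B$. ∎

*Proof of Claim 3.* We first describe the same experiment differently. For each share and each packet, draw two independent uniform strings, one *spoken* and one *silent*. The adversary always sends the spoken string. If the test in rule 3 or 4 was passed, the true value is defined to be the spoken string. Otherwise it is the silent string.

In the original experiment, the result of each test is determined before the corresponding true value or decoy is used. Exchanging these two independent uniform strings according to that result preserves the distribution of play. So the two descriptions are equivalent. In the new one, the results of the tests affect the adversary's actions only in the bodies of paying visits.

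If some entry test in a session fails, then $\kappa_1$ includes a silent share that is used nowhere else. We may therefore define $\kappa_1$ to be the XOR of the spoken shares when all $r$ entry tests are passed, and a fresh silent string otherwise.

Now consider the *modified experiment* in which $\kappa_1$ is always this silent string. The two experiments agree until the first session in which all entry tests are passed. In the modified experiment the whole play is independent of $w$. The $r$ decoded messages of any one session therefore equal $w$ with probability $Q^{-r}$. There are at most $T$ sessions, so the experiments differ with probability at most $TQ^{-r}$.

Fix a session of the modified experiment. Let $s_i$ be the largest probability, over the issuing visits of group $i$, that the key test is passed. Let $\tilde\kappa_i$ be the silent version of $\kappa_i$. It has no effect on play before the body of the first paying visit of group $i$. All key tests of group $i$ come before that body. The string decoded in any one of them is thus independent of $\tilde\kappa_i$, and equals it with probability $2^{-|\kappa_i|}$.

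For $i\ge2$ we have $\kappa_i=\tilde\kappa_i$ unless the first key test of group $i-1$ was passed. Hence
$$s_1=2^{-\beta},\qquad s_i\le s_{i-1}+2^{-\lambda y_i}.$$
The values $y_i$ come from distinct resets, none of them tight. By (1), $s_i\le2^{-\beta}+\epsilon$ for all $i$.

A paying visit can accept in only two ways. Either the key test was passed at the visit that issued its coupon, or the decoded string equals the silent version of that coupon. The silent coupon has no effect on play before it is checked, so the second event has probability at most $\epsilon$. Adding the three bounds proves the claim. ∎

*Proof of Theorem 2(a).* We may assume $\delta<1-\gamma$. Take $\epsilon\le\delta/50$ and $B\ge b$. We first find a clean run of at least $(1-\epsilon)J$ visits.

Each $x(t)$ is a multiple of $\gcd(L,M)$. So if $\gcd(L,M)\ge B$, the whole epoch is clean.

If $|L-M|=1$, then $\Lambda=LM$ and $iM\equiv\pm i\pmod L$. All tight resets lie in the first or last $bM$ rounds of the epoch. At most $2(bM/V+1)$ visits meet these rounds, and this is at most $\epsilon J$ for large $B$. The other visits form a clean run.

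Make this run a single session with $r=\lfloor(1-\gamma-26\epsilon)J\rfloor$. Then $\theta\ge\gamma+25\epsilon$, so the gap in Lemma 1 exceeds $\gamma$. Also $r/J\ge1-\gamma-27\epsilon$, so (2) gives $\ln Q^r\ge(1-\gamma-44\epsilon)C\Lambda$. Now apply (3). ∎

*Proof of Theorem 2(b).* We use one-bit shares and echo them even at tight resets.

Define the *bias* of a one-bit transmission to be
$$\Pr[\text{decode }1\mid\text{send }1]-\Pr[\text{decode }1\mid\text{send }0].$$
Both channels are nonconstant, so one round gives bias at least some $\rho_0>0$ in either direction. In $x\ge x_0$ rounds we can also obtain bias at least $1-2e^{-\lambda x}$. Let $\rho(x)$ be the better of the bounds available for length $x$, and use the corresponding code at tight resets.

Each value $x\ge1$ occurs at most twice in an epoch, and each echo has two transmissions. The product of all biases at tight resets is therefore at least
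$$\rho=\prod_{x\ge1}\rho(x)^4>0.$$
This constant depends only on $G$. Take $\epsilon\le\min(\delta/20,\rho/24)$.

Among the last $\lfloor2\epsilon J\rfloor$ visits of the epoch, discard and split at tight resets as in Theorem 1. At least $\epsilon J$ visits remain, in at most $2b$ clean runs. Make the longest run the reward visits of one session. Make all earlier visits of the epoch, including discarded ones, its entry visits. Then $\theta\ge\epsilon/(2b)$ and $r\ge(1-2\epsilon)J$. Set $\beta=1$ and define $f_w$ as in Claim 2.

Consider an ideal process in which all messages except echoes at tight resets are delivered correctly. By the error bound in Claim 2, it agrees with the real process over an epoch with probability at least $1-3\epsilon$.

In the ideal process let $X$ be the running bit being relayed, and let $Z$ be the XOR of the shares sent so far. After the first exchange $X=Z$, and from then on $Z$ is uniform. Adding a share to both does not change $X\oplus Z$. A transmission of bias $\sigma$ replaces $X$ by a bit $X'$ with
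$$\mathbb E[(-1)^{X'}\mid X,Z]=\sigma(-1)^X+\sigma'$$
for some constant $\sigma'$. Since $\mathbb E(-1)^Z=0$, it multiplies $\mathbb E(-1)^{X\oplus Z}$ by $\sigma$. The expert therefore ends with $\kappa_1$ with probability at least $(1+\rho)/2$.

In the real process each paying visit accepts $f_w$ with probability at least $(1+\rho)/2-3\epsilon$. Within the first $\epsilon Q^r$ rounds it accepts the defender with probability at most $1/2+3\epsilon$, by Claim 3. All other payoffs are zero. The gap per epoch is at least
$$(1-17\epsilon)\,\theta\left(\frac\rho2-6\epsilon\right)>\frac{\rho\epsilon}{10b}.$$
Take $\gamma=\rho\epsilon/(10b)$. By (2), $\ln Q^r\ge(1-19\epsilon)C\Lambda$, and (3) completes the proof. ∎

## Appendix B. Regret Minimization Algorithms: Proofs

The *loss* in a round is one minus the payoff. In epoch $j$ the adversary acts as a fixed map $A_j:\mathcal O^{<\Lambda}\to\mathcal X_A$. Each expert acts in every epoch as the same *plan*, by which we mean a map $\mathcal O^{<\Lambda}\to\mathcal X_D$.

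All three algorithms use exponential weights on a finite set $S$ of plans:
$$p_j(f)\propto\exp\Big(-\eta\sum_{i<j}\hat\ell_i(f)\Big).$$
For nonnegative estimates $\hat\ell_j$ and every $f\in S$, the standard bound [15, proof of Theorem 3.1] is
$$\sum_{j=1}^I\big(\langle p_j,\hat\ell_j\rangle-\hat\ell_j(f)\big)\le\frac{\ln|S|}\eta+\frac\eta2\sum_{j=1}^I\langle p_j,\hat\ell_j^{\,2}\rangle.\tag{4}$$
An incomplete epoch after $I$ complete ones adds at most $1/I$ to the average regret.

*Proof of Theorem 3.* Let $S$ contain all plans, so $\ln|S|\le|\mathcal O|^\Lambda\ln|\mathcal X_D|$. In epoch $j$, play a plan drawn from $p_j$. Observe the *trace* $\pi=(d_1,o_1,\dots,o_{\Lambda-1},d_\Lambda)$ and its average loss $\ell_j(\pi)$. Let $p_j(\pi)$ be the total probability of the plans consistent with $\pi$, and set
$$\hat\ell_j(f)=\frac{\ell_j(\pi)}{p_j(\pi)}\,\mathbf 1[f\text{ is consistent with }\pi].$$

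The trace $\pi$ occurs with probability $p_j(\pi)\omega_j(\pi)$, where
$$\omega_j(\pi)=\prod_{t=1}^{\Lambda-1}W(o_t\mid d_t,A_j(o_{<t})).$$
So $\hat\ell_j(f)$ is an unbiased estimate of the expected average loss of $f$. Moreover,
$$\mathbb E\langle p_j,\hat\ell_j^{\,2}\rangle\le\sum_\pi\omega_j(\pi)=|\mathcal X_D|^\Lambda.$$
Take $\eta=\gamma|\mathcal X_D|^{-\Lambda}$. By (4), the regret is at most $\gamma/2+\ln|S|/(\eta I)+1/I$. This is at most $\gamma$ once $I\ge4\ln|S|/(\eta\gamma)+4/\gamma$.

For the running time, keep one weight per full trace, as in [1]. The weight of a plan is the product of the weights of its consistent full traces. Let $Z(\pi)$ be the stored weight if $\pi$ is a full trace, and otherwise let
$$Z(\pi)=\prod_o\sum_dZ(\pi;o;d).$$
Choose the first action $d$ with probability proportional to $Z(d)$. After $\pi;o$, choose $d$ with probability proportional to $Z(\pi;o;d)$. This reproduces the play of a plan drawn from $p_j$, and the product of the probabilities used is $p_j(\pi)$. There are $2^{O(\Lambda)}$ traces. ∎

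*Proof of Proposition 1.* If $\Delta=0$, maxmin play has no regret. Otherwise one of the players has no influence on the outcome. Let $S$ be the set of experts. In each epoch, with probability $\gamma/4$, *explore* by playing independent uniform actions. Otherwise follow an expert drawn from $p_j$. An exploring epoch gives an unbiased estimate of every expert's loss, as follows.

Suppose $C=0$. The outcomes and the adversary's actions are then independent of the exploring actions, and have the same law under every expert. In each round, use $|\mathcal X_D|$ times the observed loss if the action played agrees with $f$, and $0$ otherwise.

Suppose instead that $W$ does not depend on $a$. For each $f$, the defender then knows the law of the outcomes that $f$ would generate before a given stay. Let $\pi$ be the trace observed within that stay. He can compute the probability $\xi_f(\pi)$, over those earlier outcomes, that $f$ is consistent with $\pi$. The adversary ignores the earlier outcomes. Hence $|\mathcal X_D|^L\xi_f(\pi)$ times the observed loss of the stay is an unbiased estimate for that stay.

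In both cases, sum over the epoch, divide by $\Lambda$ and multiply by $4/\gamma$. Use the estimate $0$ in epochs without exploration. The resulting estimates are unbiased and lie in $[0,\Gamma]$, where $\Gamma=4|\mathcal X_D|^L/\gamma$. Their second moments are therefore at most $\Gamma$.

With $\eta=\gamma/(2\Gamma)$, inequality (4) bounds the regret, including exploration, by $\gamma/2+\ln N/(\eta I)+1/I$. The claim follows from $\ln N=2^{O(M)}$ and $\Lambda\le LM$. ∎

*Proof of Theorem 4.* Let $S$ be the set of experts, and put
$$\epsilon=\frac{\min(\gamma,\delta)}7,\qquad h=\lceil(1-\gamma+5\epsilon)\Lambda\rceil,\qquad\Gamma=e^{Ch+\epsilon C\Lambda},\qquad\eta=\frac\epsilon\Gamma.$$
In each epoch the defender follows an expert drawn from $p_j$. He estimates losses only in the first $h$ rounds.

Fix an epoch, condition on the past, and drop the index $j$. For $o\in\mathcal O^t$ define
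$$\mu_f(o)=\prod_{i=1}^tW\big(o_i\mid f(o_{<i}),A(o_{<i})\big),\qquad\bar\mu(o)=\sum_fp(f)\mu_f(o),$$
and let $c_f(o)=1-P(f(o),A(o))$. The normalized loss of $f$ in the first $h$ rounds is
$$\ell(f)=\frac1\Lambda\sum_{t=0}^{h-1}\sum_{o\in\mathcal O^t}\mu_f(o)c_f(o).$$
Write $o^t$ for the first $t$ observed outcomes, which have law $\bar\mu$. The defender sees $A(o^t)$ for every $t$, so he can compute
$$\hat\ell(f)=\frac1\Lambda\sum_{t=0}^{h-1}c_f(o^t)\min\left\{\frac{\mu_f(o^t)}{\bar\mu(o^t)},\Gamma\right\}.$$

We have $0\le\hat\ell\le\Gamma$ and $\langle p,\hat\ell\rangle\le1$, so $\langle p,\hat\ell^{\,2}\rangle\le\Gamma$. Also $\mathbb E\hat\ell(f)\le\ell(f)$ for every $f$, and
$$\langle p,\ell-\mathbb E\hat\ell\rangle\le\max_{t<h}\Pr\big[\mu_f(o)>\Gamma\bar\mu(o)\big],\tag{5}$$
where $f\sim p$ and $o\in\mathcal O^t$ is drawn from $\mu_f$.

We now bound (5). By Fact 2, for each $a$ there is a distribution $\nu_a$ with $\mathrm{KL}(W(\cdot\mid d,a)\,\|\,\nu_a)\le C$ for all $d$. Define a distribution on $\mathcal O^t$ by $\nu(o)=\prod_i\nu_{A(o_{<i})}(o_i)$.

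Under $\mu_f$, the quantity $\ln(\mu_f(o)/\nu(o))$ is a sum of $t<h$ increments. Each has conditional mean at most $C$, and its absolute value is bounded by a constant depending on $G$. Chebyshev's inequality, applied to the martingale of centered increments, gives
$$\Pr\left[\ln\frac{\mu_f(o)}{\nu(o)}>Ch+\frac{\epsilon C\Lambda}2\right]=O\!\left(\frac1{\epsilon^2\Lambda}\right).$$
The marginal law of $o$ is $\bar\mu$, so Markov's inequality gives
$$\Pr\big[\nu(o)>e^{\epsilon C\Lambda/2}\bar\mu(o)\big]\le e^{-\epsilon C\Lambda/2}.$$
Outside these two events $\mu_f(o)\le\Gamma\bar\mu(o)$. Thus (5) is at most $\epsilon$ for large $\Lambda$.

Take expectations in (4). After $I\ge\Gamma\ln N/\epsilon^2$ epochs, the average regret with respect to the losses $\ell_j$ is at most $\epsilon+\epsilon/2+\epsilon$. The last $\Lambda-h$ rounds of each epoch add at most $\gamma-5\epsilon$. An incomplete epoch adds at most $\epsilon$. The total is at most $\gamma$. Therefore, for large $\Lambda$,
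$$\ln T_\gamma\le\ln\big(\Lambda\lceil\Gamma\ln N/\epsilon^2\rceil\big)\le(1-\gamma+7\epsilon)C\Lambda+M\ln|\mathcal O|.$$
Since $7\epsilon\le\delta$, this proves the theorem. ∎
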